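# The Price of Conformalized Closed Testing for Outlier Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized closed testing bounds the number of outliers in a test sample by ranking the data with a classifier and applying a rank test to every subset of test points. This paper asks how far better classifiers and better rank tests can improve that approach. We allow any classifier trained on inliers and the unordered pooled data, with ties broken at random, and any rank tests chosen from the same information. For every outlier proportion $\theta\in(0,1)$, we construct mixture families on which every such procedure certifies an arbitrarily small share of the outliers in the worst case, while a new distribution-free bound asymptotically certifies all of them. In a simpler family we find the best achievable proportion exactly. Conversely, consider any finite family of mixtures with outlier proportions bounded away from one. Whatever proportion a distribution-free bound certifies from $n$ observations, a conformalized closed test certifies from any sample size of larger order than $n^2$, if computation is unrestricted. The exponent two cannot be lowered.

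## 1 Introduction

### 1.1 Background and Motivation

Outliers that are too faint to be identified one at a time can often still be counted. Magnani, Sesia and Solari (2023) turned this observation into a general method, called ACODE. A classifier ranks a sample of test points together with a calibration sample of known inliers. Each subset of the test points is compared with the calibration sample by a rank test, and closed testing converts the results into a lower confidence bound for the number of outliers.

The method leaves much room for improvement. Its classifier may be trained on the pooled calibration and test data, and its rank tests may be tuned to the same data. Its authors study locally optimal rank tests, and ask whether their optimality carries over to closed testing.

We consider the limit of all such improvements. When the outlier distribution is unknown, can the best classifier and the best rank tests count as many outliers as the best distribution-free method? If they cannot, how much more data do they need?

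### 1.2 Contributions and Outline

Table 1 previews the answer. The sample space consists of $K$ pairs of cells. Inliers are uniform, and outliers are uniform on one unknown cell from each pair. No method can detect them when the test size $n$ is of smaller order than $\sqrt K$ (Paninski, 2008). Just above that threshold they can all be counted, but conformalized closed testing misses most of them.

| Test size $n=K^\beta$ | Best conformalized closed test | Algorithm 1 |
|---|---|---|
| $1/2<\beta<2/3$ | 1.00% | 10% |
| $2/3<\beta<3/4$ | 1.98% | 10% |
| $3/4<\beta<4/5$ | 2.92% | 10% |

*Table 1: Proportion of the test sample certified to be outliers as $K\to\infty$, when the true proportion is 10% and there are at most $n$ calibration points. The entries are limits given by Theorems 2 and 4.*

The paper makes three contributions.

1. We prove a limit that holds for all classifiers with distinct scores and all rank tests on a class of block mixtures (Theorem 1). It is attained in the example above (Theorem 4).
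2. We give a finite-sample, distribution-free bound that uses tuples of points in place of a ranking (Theorem 2). On suitable block mixtures it exceeds every conformalized closed test by an arbitrarily large factor (Corollary 2).
3. We show that the worst-case price in sample size has exponent exactly two, over finite families whose outlier proportions are bounded away from one (Theorem 3 and Corollary 1).

Section 2 states the general results, Section 3 applies them to two examples, and Section 4 discusses their scope. The proofs are in the Appendices.

### 1.3 Related Work

ACODE combines conformal outlier tests (Bates et al., 2023), training on pooled data (Marandon et al., 2024), and closed testing (Goeman and Solari, 2011). Recent work improves what can be inferred from given conformal scores (Gao and Roquain, 2026; Song et al., 2026). We also optimize over the scores.

Goeman et al. (2021) show that every admissible simultaneous bound is a closed test. For a fixed family of hypotheses, their theorem lets the test of a subset use all the data, so it does not conflict with our results. Clerico et al. (2026) characterize admissibility under information restrictions. Our concern is the size of the loss.

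The closest lower bounds compare contamination chosen before and after seeing the clean data (Blanc et al., 2022). For added points, Canonne et al. (2023) obtain a gap in sample size with exponent $4/3$ in Gaussian mean testing, and Lechner et al. (2025) obtain an infinite gap for a learning task on an infinite domain. Blanc and Valiant (2024) obtain a nearly quadratic gap for deleted points, and a general conversion using order $n^4\log^2|\mathcal X|$ observations on a domain $\mathcal X$. Such arguments bear on tests that see only the subset being tested. They do not cover ACODE, whose classifier sees every point and can do strictly better (Section 3.1).

We borrow several tools. The paired example is due to Paninski (2008). Forming pairs without looking at labels is the idea behind the cross-match test of Rosenbaum (2005). Theorem 1 adapts sequential stochastic domination (see Liggett et al., 1997) to ranks with fixed sample sizes. Theorem 3 uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), also used by Blanc and Valiant, and the tensorization of less noisy channels (Polyanskiy and Wu, 2017). Estimating a mixture proportion from the most inlier-like scores is standard (see Garg et al., 2021).

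## 2 Methodology

Sections 2.1 and 2.2 define the problem and the class of procedures. Section 2.3 bounds what this class can achieve, and Section 2.4 gives a method outside it. Section 2.5 bounds the gap between the class and all other methods.

### 2.1 Setup and Problem Statement

We observe $m$ calibration points from an unknown distribution $P_0$ and $n$ test points from distributions $P_1,\dots,P_n$, all independent. Further independent inliers may be available for training. Test point $j$ is an outlier if $P_j\ne P_0$. Put $N=m+n$ and fix $\alpha\in(0,1)$. A statistic $d$ is a *valid bound* if, for all $P_0,\dots,P_n$, it is at most the number of outliers with probability at least $1-\alpha$.

We evaluate power when the test points are i.i.d. from a mixture $P=(1-\theta)P_0+\theta P_{\rm out}$. A sequence of bounds *certifies* $\gamma$ on a sequence of families $\mathcal F$ of pairs $(P_0,P)$ if
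$$\inf_{\mathcal F}\ \mathbb P\big[d\ge(\gamma-\varepsilon)n\big]\to1\qquad\text{for every }\varepsilon>0 .$$
Procedures may be designed for $\mathcal F$, but must be valid for all distributions. We write $a\ll b$ for $a=o(b)$.

### 2.2 Conformalized Closed Tests

The *pool* is the unordered collection of calibration and test points. Independent uniform tags make its points distinct. Let $\mathcal U$ consist of the pool, the training inliers and an independent random seed.

**Definition 1.** A *conformalized closed test* uses $\mathcal U$ to choose a strict ordering of the pool and, for each $s\in[n]$, a test $\phi_s\in\{0,1\}$ that rejects at most a fraction $\alpha$ of the binary words with $m$ zeros and $s$ ones. For $S\subseteq[n]$, the word $w(S)$ lists the calibration points, as zeros, and the test points in $S$, as ones, in the chosen order. With $\phi_0=0$, the output is
$$d=n-\max\{|S|:\phi_{|S|}(w(S))=0\}. \tag{1}$$

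This bound is valid because the word of the true inliers is uniform given $\mathcal U$. The definition covers ACODE's bound on the total number of outliers, with ties broken at random and exact critical values. It includes one-class and positive-unlabeled classifiers, data-driven tuning, and the Simes, Fisher, Wilcoxon and Shiraishi tests. Inliers set aside to estimate the outlier density count as training data. With approximate critical values, Theorem 1 holds with $\alpha$ replaced by the actual size.

Our constructions use the *precedence test* of order $h\le m$ (Nelson, 1963). It rejects when the number of ones before the $h$-th zero is at most its exact lower critical value.

### 2.3 A Limit for All Classifiers and Rank Tests

A *design* $\mathcal D$ is a distribution on sign vectors $\sigma\in\{-1,1\}^J$ such that $\sum_c\sigma_c=0$ almost surely and $\mathbb E\sigma_c=0$ for each $c$. Cut $[0,1)$ into $K$ equal blocks, and each block into $J$ equal cells. Giving each block a sign vector from the support of $\mathcal D$ defines a function $\sigma(z)$.

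Let $P_0$ be uniform and let the outliers have density $1+\sigma$, so that $P$ has density $1+\theta\sigma$. Cells with sign $-1$ contain no outliers and are called *clean*. Write $\mathcal F_K$ for the resulting finite family. Both $\mathcal D$ and $\theta\in(0,1)$ stay fixed as $K\to\infty$.

For a vector $a$ of cell counts with total $|a|$, define
$$\psi(a)=\mathbb E_{\mathcal D}\prod_{c=1}^J(1+\theta\sigma_c)^{a_c},\qquad
\rho_r=1-\min_{|a|\le r-1,\ c}\frac{\psi(a+e_c)}{\psi(a)}, \tag{2}$$
where $e_c$ is the $c$-th unit vector. The ratio is the posterior mean of the test density in cell $c$, given counts $a$ in its block. Thus $\rho_r$ is the largest density deficit that can be predicted from $r-1$ points, and $0=\rho_1\le\rho_2\le\dots\le\theta$.

**Theorem 1.** *Fix $r\ge1$ and $\varepsilon>0$, and suppose $m+n\ll K^{r/(r+1)}$. Every sequence of conformalized closed tests, with any amount of training data, satisfies*
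$$\min_{\mathcal F_K}\ \mathbb P\big[d>(\rho_r+\varepsilon)n\big]\le\alpha+o(1).$$

The proof deletes a fraction $\rho_r+\varepsilon$ of the test points so that the remaining word is uniform, up to an event of vanishing probability. No rank test has power against that subset.

### 2.4 Enumerating Outliers from Tuples

The following method uses the pool to form tuples.

> **Algorithm 1: Tuple bound**
>
> **Input:** the data, a level $\alpha$, an integer $q\ge2$, and a rule for forming tuples.
>
> 1. Using only $\mathcal U$, choose disjoint $q$-point subsets $T_1,\dots,T_L$ of the pool.
> 2. Set $C_i=1$ for calibration points and $C_i=0$ for test points, and define
> $$Q(\pi)=\sum_{l=1}^L\prod_{i\in T_l}(\pi-C_i),\qquad \pi_k=\frac m{N-k}.$$
>
> **Output:** the smallest $k\in\{0,\dots,n\}$ with $Q(\pi_k)\ge-q-\sqrt{2qL\log(1/\alpha)}$.

The output exists because $Q(\pi_n)\ge0$. If $k$ is the true number of outliers, each inlier contributes a factor with mean zero and each outlier a positive factor. If $k$ is too small, points in clean cells contribute factors with negative mean. A tuple with an odd number of such points then has negative mean, even if nobody knows which points they are.

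Accordingly, say that a design has *order* $q$ if its cells are partitioned into fixed groups of size $q$, each of which almost surely has an odd number of clean cells.

**Theorem 2.** *(i) Algorithm 1 is a valid bound for every $m$, $n$ and rule for forming tuples.*

*(ii) Suppose the design has order $q$, $m/n\to\kappa\in(0,\infty)$, and $n\gg K^{(q-1)/q}$. Form one tuple from each group whose cells are all occupied, taking the smallest point in each cell. Then Algorithm 1 certifies $\theta$ on $\mathcal F_K$.*

The tuple bound can be added to ACODE without losing simultaneity. Run both at level $\alpha/2$, and for each $S$ report the larger of ACODE's bound and $d-(n-|S|)$.

### 2.5 A Quadratic Sample Size Suffices

The next result limits the advantage of every competing method. It makes no assumption on the dimension, the inlier distributions, the smoothness of the alternatives, or the size of the finite family.

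**Theorem 3.** *Fix $\gamma,\bar\theta\in(0,1)$. Let $\mathcal F_n$ be finite families of mixtures with outlier proportions at most $\bar\theta$. Suppose some valid bound certifies $\gamma$ on $\mathcal F_n$ from $n$ inliers and $n$ test points. If $n'\gg n^2$, then some conformalized closed test certifies $\gamma$ on $\mathcal F_n$ from $n'$ inliers and $n'$ test points. Its local tests can be taken to be precedence tests.*

The classifier depends on $\mathcal F_n$ and need not be computationally efficient. The proof shows that the Bayes classifier must find a set with a deficit of test points. Otherwise its predictions would describe a model with fewer outliers that $n$ observations cannot tell from the truth, and the competing bound would be invalid.

## 3 Two Examples

### 3.1 Paired Cells

The *paired design* has $J=2$ and is uniform on $(1,-1)$ and $(-1,1)$. It has order two, so Algorithm 1 with $m=n$ certifies $\theta$ whenever $n\gg\sqrt K$. By Bayes' rule,
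$$\frac{\psi(a+e_1)}{\psi(a)}=1+\theta\tanh\big((a_1-a_2)\operatorname{artanh}\theta\big),$$
and symmetrically for $e_2$. Therefore
$$\rho_r=\theta\tanh\big((r-1)\operatorname{artanh}\theta\big)<\theta. \tag{3}$$
In particular, $\rho_2=\theta^2$ and $\rho_3=2\theta^2/(1+\theta^2)$.

**Theorem 4.** *In the paired design, let $r\ge2$ and $K^{(r-1)/r}\ll n\ll K^{r/(r+1)}$. The largest proportion certified by a conformalized closed test with $m\le n$ is exactly $\rho_r$.*

**Corollary 1.** *For every $\theta\in(0,1)$, there are finite families with outlier proportion $\theta$ on which a valid bound certifies $\theta$ from $n$ inliers and $n$ test points, but, for any fixed $a<2$, no conformalized closed test with at most $n^a$ calibration and test points certifies $\theta$.*

Hence the exponent in Theorem 3 is optimal.

One might instead give up ranks and retrain the classifier for each subset. Call a local test of $S$ *self-contained* if it uses only the reference inliers, a random seed and the raw test points in $S$. It may otherwise be any level-$\alpha$ test, and it may use the knowledge that $P_0$ is uniform.

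**Proposition 1.** *In the paired design with $\sqrt K\ll n\ll K$, the largest proportion certified by closed testing with self-contained local tests is $1-\sqrt{1-\theta^2}$.*

This is smaller than $\theta^2$, and equals 0.50% in the setting of Table 1. Training on the pool therefore beats every self-contained test, although both fall short of Algorithm 1.

### 3.2 Parity Groups

Larger groups make the signs harder to predict while preserving the parity used by Algorithm 1. There are designs of order $q$ for which $\rho_q$ is arbitrarily close to $\theta^q$.

**Corollary 2.** *For every $\theta\in(0,1)$ and $\varepsilon>0$, there are a design and exponents $0<\beta_1<\beta_2<1$ with the following properties. Algorithm 1 certifies $\theta$ on $\mathcal F_K$ with $m=n=\lceil K^{\beta_1}\rceil$. No conformalized closed test with $m+n\le K^{\beta_2}$ certifies $\varepsilon$.*

For instance, one can certify that 99% of the test points are outliers in a problem where conformalized closed testing cannot certify 1%, even with polynomially more data.

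## 4 Discussion

Better classifiers and rank tests cannot, by themselves, make conformalized closed testing optimal for enumeration. The restriction responsible is that the test of $S$ sees only a strict ordering of $S$ and the calibration points. A test that also learns where the excluded points lie, for example through deliberate ties in the scores, falls outside Definition 1.

Our examples are constructed and asymptotic. They involve growing families of rapidly varying outlier densities, so they are consistent with the local power theory of Magnani et al. for a fixed density. It remains to be seen whether useful tuples can be learned from real data. We also leave open whether some family requires order $n^2$ exactly, rather than $n^{2-o(1)}$, and what the price is when $\theta\to0$.

## References

- Bates, S., E. Candès, L. Lei, Y. Romano and M. Sesia (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
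- Blanc, G., J. Lange, A. Malik and L.-Y. Tan (2022). On the power of adaptivity in statistical adversaries. arXiv:2111.10352.
- Blanc, G. and G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Canonne, C., S. Hopkins, J. Li, A. Liu and S. Narayanan (2023). The full landscape of robust mean testing. arXiv:2307.10273.
- Clerico, E., H. Ota and M. Imaizumi (2026). Local simultaneous true-discovery bounds. arXiv:2612.07282.
- Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. *Ann. Probab.* 8.
- Gao, Z. and E. Roquain (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
- Garg, S., Y. Wu, A. Smola, S. Balakrishnan and Z. Lipton (2021). Mixture proportion estimation and PU learning: a modern approach. arXiv:2111.00980.
- Goeman, J., J. Hemerik and A. Solari (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.* 49.
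- Goeman, J. and A. Solari (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Lechner, T., A. Bie and G. Kamath (2025). On the learnability of distribution classes with adaptive adversaries. arXiv:2509.05137.
- Liggett, T., R. Schonmann and A. Stacey (1997). Domination by product measures. *Ann. Probab.* 25.
- Magnani, C. G., M. Sesia and A. Solari (2023). Collective outlier detection and enumeration with conformalized closed testing. arXiv:2308.05534.
- Marandon, A., L. Lei, D. Mary and E. Roquain (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Nelson, L. (1963). Tables for a precedence life test. *Technometrics* 5.
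- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.
- Polyanskiy, Y. and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.
- Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rosenbaum, P. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. R. Stat. Soc. B* 67.
- Song, Z., Y. Jin and E. Candès (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

## A1 Background on Random Words and Precedence Tests

We use three standard facts.

**(F1)** In a uniform word with $z$ zeros and $b$ ones, the number of ones before the $h$-th zero is beta-binomial. Its mean is $x=hb/(z+1)$ and its variance is at most $x+x^2/h$.

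**(F2)** A hypergeometric variable with mean $x$ deviates from it by more than $\eta x$ with probability at most $2e^{-\eta^2x/3}$, for $\eta\in(0,1)$ (Hoeffding, 1963).

**(F3)** Draw $k$ balls from an urn with $u$ balls of $c$ colours. The colour sequences obtained with and without replacement are within total variation distance $ck/u$ (Diaconis and Freedman, 1980).

**Lemma A1.** *Let $m/n\to\kappa\in(0,\infty)$ and $h\to\infty$ with $h\le m$. Fix $\rho\in(0,1)$ and $\varepsilon>0$. Use $\mathcal U$ to flag some points of the pool, of which $u_0$ are calibration points and $u_1$ are test points. Place the flagged points first, in random order, and use precedence tests of order $h$. Conditionally on any $(u_0,u_1)$ with*
$$u_0\ge h,\qquad u_1/u_0\le(1-\rho)n/m,$$
*we have $d\ge(\rho-\varepsilon)n$ with probability $1-O(1/h)$.*

*Proof.* Let $V_S$ count the ones before the $h$-th zero of $w(S)$, and put $v=(1-\rho+\varepsilon/2)hn/m$. By (F1) and Chebyshev's inequality, $V_{[n]}\le v$ with probability $1-O(1/h)$. In that case $V_S\le v$ for all $S$. Again by (F1), a uniform word with $s\in[(1-\rho+\varepsilon)n,n]$ ones has its count at most $v$ with probability $O(1/h)$, which is eventually below $\alpha$. Hence all subsets of these sizes are rejected. ∎

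## A2 Proofs

### A2.1 Theorem 1

Write $\rho=\rho_r$, assume $\varepsilon<1-\rho$, and set $s=\lceil(1-\rho-\varepsilon)n\rceil$. Draw the sign vectors independently from $\mathcal D$. We bound the probability averaged over this prior.

It suffices to construct a word $v$ with $m$ zeros and $s$ ones that is uniform given $\mathcal U$ and that, with probability $1-o(1)$, is obtained from $w=w([n])$ by deleting ones. Indeed, $\phi_s(v)=0$ with probability at least $1-\alpha$, and then (1) gives $d\le n-s$.

**Step 1: the law of $w$.** Put
$$\delta=K^{-1/(2r+2)},\qquad\omega=\log^2K,\qquad\nu=\min(m,n),$$
so that $\delta\omega\to0$. Call a point *isolated* if it is the only point of the pool in its block, and *crowded* otherwise.

The block indices of the $N$ points are i.i.d. uniform. Some block has more than $r$ points with probability at most $N^{r+1}/K^r\to0$. The expected number of crowded points is at most $N^2/K=o(\delta N)$. We may therefore condition on a value of $\mathcal U$ for which every block has at most $r$ points and at most $\delta N$ points are crowded. All estimates below are uniform over such values.

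Identify the points with their positions in the ordering. The conditional law $\mu$ of $w$, on words with $n$ ones, is proportional to the product over blocks of $\psi(a)$, where $a$ counts the ones in the cells of the block. Since $\psi(e_c)=\psi(0)=1$, and all ratios $\psi(a+e_c)/\psi(a)$ lie in $[1-\theta,1+\theta]$, we have:

- **(a)** Permuting the labels of isolated points preserves $\mu$.
- **(b)** Moving a one from an isolated point to any point labelled zero multiplies $\mu$ by at least $1-\rho$.
- **(c)** Swapping any two labels multiplies $\mu$ by at most $B=(1+\theta)/(1-\theta)$.

Call the label that occurs $\nu$ times the *minority* label, choosing either if $m=n$. Condition on $j-1$ specified points having this label. By (c), the probabilities that the other points have it differ by a factor at most $B$, and they sum to $\nu-j+1$. Each is thus at most $B(\nu-j+1)/(N-j+1)\le B\nu/N$. Therefore
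$$\mu(\text{$j$ specified points all have the minority label})\le(B\nu/N)^j. \tag{A1}$$

**Step 2: a nearly uniform window.** Let $\ell=\min(N,\lceil\omega N/\nu\rceil)$. There are at least $N/(2\ell)$ disjoint intervals of $\ell$ positions, so one of them has at most $2\delta\ell$ crowded points. Call it the *window*.

Let $G$ be the event that no crowded point of the window has the minority label. By (A1), $\mu(G^c)=O(\delta\omega)$. The labels outside the window determine the number $j$ of minority labels inside it, and $\mathbb Ej=O(\omega)$. A uniform arrangement of the window's labels violates $G$ with probability at most $2\delta j$. Conditionally on $G$, that arrangement and the true one have the same law, by (a). Consequently,
$$\mathbb E\,\mathrm{TV}\big(\text{law of the window given the outside labels},\ \text{uniform arrangement}\big)=O(\delta\omega). \tag{A2}$$

If $\ell=N$, then $w$ itself is nearly uniform, and deleting $n-s$ ones at random finishes the proof. From now on $\ell<N$. Then $\nu>\omega$, and both $\ell m/N$ and $\ell n/N$ are at least $\omega$. Fix $\eta\in(0,1/4)$ so small that, for large $K$,
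$$(1+\eta)^3s\le(1-\eta)^2(1-\rho)n. \tag{A3}$$

**Step 3: counts in the window.** Let $A_0$ and $A_1$ count the zeros and ones on the isolated points of the window. Define
$$E=\Big\{A_1\ge(1-\eta)\frac{\ell n}N,\quad \frac{\ell m}{2N}\le A_0\le(1+\eta)\frac{\ell m}N-1\Big\}.$$
We claim that $\mu(E^c)\le e^{-c\omega}$ for some $c>0$ and all large $K$.

With $j=\lceil\eta\nu/2\rceil$, (A1) and a union bound show that at least $j$ crowded points have the minority label with probability at most $(eB\delta\nu/j)^j\le e^{-j}$. Outside this event, the isolated points carry at least a fraction $1-\eta/2$ of each label. For the other label this uses $\delta N\le2\delta\max(m,n)$.

Given the crowded labels, $A_0$ and $A_1$ are hypergeometric by (a). Their means lie between $(1-\eta/2)(1-2\delta)$ and $(1-\delta)^{-1}$ times $\ell m/N$ and $\ell n/N$, respectively. The claim follows from (F2).

**Step 4: conditional odds.** Read the labels to the left of the window from left to right, then those to its right from right to left. By Doob's maximal inequality,
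$$\mu(E^c\mid\text{labels read so far})\le\eta m/N\quad\text{at every step}, \tag{A4}$$
except with probability at most $Ne^{-c\omega}/\eta=o(1)$.

Let $i$ be the next position and $x=\mu(w_i=0\mid\text{past})$. From a word with $w_i=0$, move to $i$ any of the $A_1$ ones on isolated points of the window. Each resulting word arises from exactly $A_0+1$ such moves, where $A_0$ refers to the original word. By (b),
$$1-x\ge(1-\rho)\,\mathbb E\Big[\mathbf 1\{w_i=0\}\frac{A_1}{A_0+1}\ \Big|\ \text{past}\Big].$$
If (A4) holds and $x\ge m/N$, the event $\{w_i=0\}\cap E$ has conditional probability at least $(1-\eta)x$. Then (A3) gives
$$1-x\ \ge\ x\,\frac{(1-\rho)(1-\eta)^2}{1+\eta}\,\frac nm\ \ge\ x\,(1+\eta)\frac sm. \tag{A5}$$
If $x<m/N$, then $1-x>xn/m$, so (A5) holds as well.

**Step 5: the coupling.** We write $v$ while reading $w$, filling it from the left and then from the right. Let $z$ and $b$ be the numbers of zeros and ones of $v$ still to be written. Before reading a label, abort if $z=0$ or $xb/z>1-x$. Otherwise, copy the label if it is zero. If it is one, copy it with probability $xb/(z(1-x))$ and skip it otherwise.

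Given the past and that a letter is written, that letter is one with probability $b/(b+z)$. This is the rule for revealing a uniform word.

On reaching the window, use (A2) to couple its contents with a uniform arrangement of the same labels. That arrangement has exactly $z$ zeros. If it has at least $b$ ones, delete the surplus at random and use the result to complete $v$. Otherwise abort. After any abort, complete $v$ uniformly at random. In all cases $v$ is exactly uniform. It remains to show that aborting has probability $o(1)$.

In the order of writing, $b/(z+1)$ is a martingale while $z\ge1$, with mean $s/(m+1)$. Let $z_0=\lceil\ell m/(2N)\rceil$, and stop when $z=z_0-1$. Apply (F1) to the reversed sequence of written letters. The variance of the stopped value, divided by its squared mean, is at most
$$\frac{m+1}{sz_0}+\frac1{z_0}=O(1/\omega).$$
By Doob's inequality, with probability $1-o(1)$,
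$$b/z\le(1+\eta)s/m\quad\text{whenever }z\ge z_0. \tag{A6}$$

Suppose that $E$, $G$, (A4) and (A6) all hold. Up to the first abort or the window, $z$ is the number of unread zeros of $w$, so $z\ge A_0\ge z_0$. Then (A5) and (A6) rule out an abort before the window.

At the window, $z=A_0$ if zero is the minority label, and $z\le A_0+4\delta\ell m/N$ otherwise. In both cases $z\le(1+\eta)^2\ell m/N$. Hence
$$b\le(1+\eta)^3s\ell/N\le(1-\eta)n\ell/N\le A_1,$$
and there is no abort there either. ∎

### A2.2 Theorem 2

**(i)** Let $k$ be the number of outliers. Condition on $\mathcal U$ and on the outliers. The calibration set is then a uniform $m$-subset of the $N-k$ inliers in the pool.

A tuple without inliers contributes $\pi_k^q\ge0$ to $Q(\pi_k)$. Consider a tuple with $j\ge1$ inliers. Its contribution lies in $[-1,1]$, and would have mean zero if their labels were sampled with replacement. The two sampling schemes differ in total variation by at most $j(j-1)/(2(N-k))$. Its mean is therefore at least $-(q-1)j/(N-k)$. Summing over the disjoint tuples gives $\mathbb EQ(\pi_k)\ge-(q-1)$.

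Reveal the labels of the at most $qL$ inliers in the tuples one at a time. The two conditional laws that follow a zero and a one can be coupled to differ in two labels. Changing one label changes $Q$ by at most one, so each increment of the Doob martingale has range at most two. The Azuma–Hoeffding inequality gives
$$\mathbb P[Q-\mathbb EQ\le-x]\le e^{-x^2/(2qL)}. \tag{A7}$$
Thus the true $k$ meets the output condition with probability at least $1-\alpha$, and then $d\le k$. If $L=0$, the output is zero.

**(ii)** We first show $L\to\infty$ in probability. Let $m_*=\min(m,K)$. With probability $1-o(1)$, the calibration sample contains a homogeneous Poisson process of total mean $m_*/2$. This process occupies all cells of each group independently, with probability of order $(m_*/K)^q$. There are at least $K$ groups, and $K(m_*/K)^q\to\infty$.

Let $p_-$ and $p_+$ be the fractions of calibration points among the points of the pool with signs $-1$ and $+1$. In probability,
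$$p_-\to\frac{\kappa}{\kappa+1-\theta},\qquad p_+\to\frac\kappa{\kappa+1+\theta}.$$
So there is $c>0$ such that, with probability $1-o(1)$, we have $p_++c\le\pi_k\le p_--c$ for all $k\le(\theta-\varepsilon)n$.

Given the pool and $p_\pm$, the calibration points form independent uniform subsets of the two sign classes. A tuple with $j$ points in clean cells has conditional mean
$$(\pi-p_-)^j(\pi-p_+)^{q-j}+O(1/N).$$
Since $j$ is odd, this is at most $-c^q+O(1/N)$ at each such $\pi_k$.

The argument for (A7), applied within the two classes and to both tails, gives $Q(\pi)-\mathbb EQ(\pi)=O_{\mathbb P}(\sqrt L)$ at $q+1$ fixed values of $\pi\in[0,1]$. This difference is a polynomial of degree at most $q$, so the bound is uniform on $[0,1]$. Hence, with probability $1-o(1)$, no $k\le(\theta-\varepsilon)n$ meets the output condition. All estimates are uniform over $\mathcal F_K$. ∎

### A2.3 Theorem 3

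Fix $\varepsilon<\gamma/5$. Use $m=\lfloor n'/2\rfloor$ inliers for calibration and the rest for training, and put $\kappa=m/n'\le1/2$. Use precedence tests of order $n$. We find a classifier for which $d\ge(\gamma-5\varepsilon)n'$ with probability tending to one, uniformly over $\mathcal F_n$. Letting $\varepsilon\to0$ slowly then proves the theorem.

The vectors of success probabilities attainable by randomized classifiers form a convex subset of $[0,1]^{\mathcal F_n}$. By the separating hyperplane theorem, the optimal worst-case probability equals the infimum over priors of the optimal average probability. It thus suffices to treat an arbitrary sequence of priors on $\mathcal F_n$.

**Step 1: the classifier.** Choose integers $M$ with $n^2\ll M\ll n'$. Sample $Z_1,\dots,Z_{2M}$ without replacement from all $2n'$ observations. Let $T_i$ indicate that $Z_i$ is a test point, and $W_i$ that it belongs to the pool. The classifier knows $W_i$ but not $T_i$.

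By (F3), at a cost $O(M/n')$ in total variation, we may treat the triples $(Z_i,T_i,W_i)$ as i.i.d. given $(P_0,P)$. In this model $T_i$ is a fair bit, and $W_i$ is the maximum of $T_i$ and an independent Bernoulli$(\kappa)$ variable. Moreover,
$$\mathbb P[T_i=1\mid Z_i,P_0,P]=\frac{dP}{d(P+P_0)}(Z_i)\ge2c,\qquad c=\frac{1-\bar\theta}4. \tag{A8}$$

Draw $t$ uniformly from $\{0,\dots,M-1\}$, and let $\mathcal G$ be generated by $t$, all the $Z_i$, and $W_1,\dots,W_t$. For $i\in I=\{M+1,\dots,2M\}$, put $f_i=\mathbb E[T_i\mid\mathcal G]$. Define
$$A=\{i\in I:f_i<\tau\},\qquad\text{where }\frac\tau{1-\tau}=1-\gamma+3\varepsilon.$$
Flag the points of $A$ that belong to the pool.

**Step 2: near-independence of the $W_i$.** Let $H_u$ be the conditional entropy of $W_{u+1}$ given all the $Z_i$ and $W_1,\dots,W_u$. By exchangeability, $H_u$ is nonincreasing, and it lies in $[0,\log2]$. Telescoping gives
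$$\mathbb E[H_t-H_{t+j}]\le j/M\qquad(0\le j\le M). \tag{A9}$$

For a collection of variables, let $\Delta$ denote the expected Kullback–Leibler divergence, given $\mathcal G$, of their joint law from the product of their marginals. The chain rule and exchangeability give, for any $k$ distinct indices in $I$,
$$\Delta(W_{i_1},\dots,W_{i_k})=\sum_{j<k}\mathbb E[H_t-H_{t+j}]\le k^2/M. \tag{A10}$$

**Step 3: passing to the $T_i$.** Let $\tilde T_i$ equal $T_i$ with probability $c$ and an erasure symbol otherwise, independently of everything else. We claim that (A10) also bounds $\Delta(\tilde T_{i_1},\dots,\tilde T_{i_k})$.

The binary divergence is $\mathrm{kl}(a\|b)=\int_b^a\frac{a-u}{u(1-u)}\,du$. For $a,b\in[2c,1]$, a change of variables gives
$$\mathrm{kl}\big(\kappa+(1-\kappa)a\,\big\|\,\kappa+(1-\kappa)b\big)
=\int_b^a\frac{(1-\kappa)u}{\kappa+(1-\kappa)u}\cdot\frac{a-u}{u(1-u)}\,du\ \ge\ c\,\mathrm{kl}(a\|b), \tag{A11}$$
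because the first factor is at least $u/2\ge c$.

Replace the $W_i$ by the $\tilde T_i$ one at a time, placing the coordinate being replaced last in the chain rule. Let $a$ be the probability that $T_i=1$ given $\mathcal G$ and the other coordinates. By (A8), both $a$ and $f_i$ are at least $2c$. The last term of the chain rule changes from the expectation of the left side of (A11) to that of the right side, with $b=f_i$. The other terms are unchanged, which proves the claim.

**Step 4: the set $A$ is large.** Put $k=\lceil4n/c\rceil$ and compare two experiments.

- In the first, draw $k$ distinct indices from $I$ at random and record $(Z_i,\tilde T_i)$.
- In the second, draw $k$ indices with replacement. Give each draw an independent Bernoulli$(f_i)$ label, and erase it with probability $1-c$.

By Step 3 and Pinsker's inequality, their expected total variation distance given $\mathcal G$ is at most $k^2/M+k/\sqrt M\to0$.

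Let $D$ be the event that each label occurs at least $n$ times and that the competing bound is at least $(\gamma-\varepsilon)n$. Here the bound takes the first $n$ points labelled zero as inliers and the first $n$ labelled one as test points. In the first experiment these are i.i.d. samples from $P_0$ and $P$, and each label count is binomial with mean at least $2n$. So $\mathbb P[D]\to1$ in the first experiment, and hence in the second.

Now consider the $\mathcal G$-measurable event
$$F=\Big\{|A|<M^{3/4}n^{-1/2},\quad\Big|\frac1M\sum_{i\in I}f_i-\frac12\Big|\le M^{-1/4}\Big\}.$$
On $F$, the second experiment draws no index from $A$, except with probability $k|A|/M=O((n^2/M)^{1/4})=o(1)$. Given that it draws none, its two samples are i.i.d. from
$$P_0'\propto\sum_{i\in I\setminus A}(1-f_i)\delta_{Z_i},\qquad P'\propto\sum_{i\in I\setminus A}f_i\,\delta_{Z_i}.$$
The two normalizing constants have ratio $1+o(1)$, so $P'\ge(1-\gamma+2\varepsilon)P_0'$ for large $n$.

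Thus $P'$ is a mixture with outlier proportion at most $\gamma-2\varepsilon$. With probability $1-o(1)$, a sample of size $n$ from it has fewer than $(\gamma-\varepsilon)n$ outliers. Validity of the competing bound gives $\mathbb P[D\mid\mathcal G]\le\alpha+o(1)$, uniformly on $F$. Since $\mathbb P[D]\to1$, it follows that $\mathbb P[F]\to0$.

The second condition in $F$ holds with probability $1-o(1)$, because the average of the $f_i$ is a conditional expectation of the average of $M$ independent fair bits. Therefore, with probability $1-o(1)$,
$$|A|\ge M^{3/4}n^{-1/2}\gg\sqrt M\gg n. \tag{A12}$$

**Step 5: the set $A$ has few test points.** For distinct $i,j\in I$,
$$\operatorname{Cov}(W_i,W_j\mid\mathcal G)=(1-\kappa)^2\operatorname{Cov}(T_i,T_j\mid\mathcal G).$$
So (A10) for two indices and Pinsker's inequality give $\mathbb E[\operatorname{Cov}(T_i,T_j\mid\mathcal G)^2]=O(1/M)$. Let $u_1=\sum_{i\in A}T_i$. By Cauchy–Schwarz and (A12),
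$$\operatorname{Var}(u_1\mid\mathcal G)\le|A|+|A|\Big(\sum_{i\ne j\in I}\operatorname{Cov}(T_i,T_j\mid\mathcal G)^2\Big)^{1/2}=|A|\,O_{\mathbb P}(\sqrt M)=o_{\mathbb P}(|A|^2).$$
Hence $u_1\le(\tau+o_{\mathbb P}(1))|A|$.

Given $\mathcal G$ and the $T_i$, the number $u_0$ of flagged calibration points is Binomial$(|A|-u_1,\kappa)$. With probability $1-o(1)$, then, $u_0\ge n$ and $u_1/u_0\le(1-\gamma+4\varepsilon)n'/m$. This event involves only $t$ and the sampled triples, so it also has probability $1-o(1)$ under sampling without replacement. Lemma A1 completes the proof. ∎

### A2.4 Theorem 4 and Corollary 1

Theorem 1 and (3) give the upper limit. To attain it, fix $\kappa\in(0,1)$, and put $m=\lceil\kappa n\rceil$ and $p=1/(1+\kappa)$. Flag a point if its block contains exactly $r-1$ other points of the pool and all of them lie in the opposite cell.

Let $\lambda=(N/2K)^{r-1}/(r-1)!$, so that $N\lambda\to\infty$. Since $N\ll K$, a point in a cell with sign $\sigma$ is flagged with probability $(1+o(1))\lambda(1-p\theta\sigma)^{r-1}$. Writing $\sigma$ for a fair sign,
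$$\mathbb Eu_0\sim m\lambda\,\mathbb E(1-p\theta\sigma)^{r-1},\qquad
\mathbb Eu_1\sim n\lambda\,\mathbb E\big[(1+\theta\sigma)(1-p\theta\sigma)^{r-1}\big].$$

A block has at most two flagged points. Resampling one observation therefore changes either count by at most four. It changes nothing unless its old or new block contains at least $r-1$ other points, which has probability $O(\lambda)$. By the Efron–Stein inequality, both variances are $O(N\lambda)$. Hence, in probability and uniformly over $\mathcal F_K$,
$$\frac{u_1}{u_0}\cdot\frac mn\to1-\theta\tanh\big((r-1)\operatorname{artanh}(p\theta)\big).$$
Apply Lemma A1 with $h=\lceil\sqrt{N\lambda}\rceil$, and let $\kappa\to0$ slowly. This proves Theorem 4.

For Corollary 1, take the paired design with $K=\lfloor n^2/\log n\rfloor$. By Theorem 2, Algorithm 1 certifies $\theta$. Given $a<2$, choose $r$ with $2r/(r+1)>a$. Then $n^a\ll K^{r/(r+1)}$, and Theorem 1 applies with $\rho_r<\theta$. ∎

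### A2.5 Proposition 1

Draw the signs from the prior and fix a small $\eta>0$. From an infinite test sequence, take the first $n_0$ points, where $n_0$ is Poisson with mean $(1-\eta)n$. With $\lambda=(1-\eta)n/(2K)\to0$, the blocks are independent and have counts $a$ with probability
$$e^{-2\lambda}\lambda^{|a|}\psi(a)/(a_1!\,a_2!).$$
The arithmetic–geometric mean inequality gives $\psi(a)\ge(1-\theta^2)^{|a|/2}$. Put $\lambda'=(1-\eta)\sqrt{1-\theta^2}\,\lambda$. Once $e^{-2\lambda}\ge1-\eta$, every $a\ne0$ is at least as likely as under two independent Poisson$(\lambda')$ counts.

We can therefore discard whole blocks, with probabilities depending on their counts, so that the surviving points form a homogeneous Poisson process with total mean $(1-\eta)^2\sqrt{1-\theta^2}\,n$. With probability $1-o(1)$ we have $n_0\le n$. Randomly permute the first $n$ points to form the test sample, and let $S$ index the survivors. Up to $o(1)$ in total variation, their values are i.i.d. uniform given $S$ and the reference data. So $S$ is rejected with probability at most $\alpha+o(1)$. Letting $\eta\to0$ gives the upper limit.

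To attain it, reject $S$ when it has too few pairs of points in opposite cells of a common block. For $s$ uniform points, this count has mean $\binom s2/(2K)$. For the whole test sample, its mean is $(1-\theta^2)\binom n2/(2K)$. Both variances are $O(n^2/K)$, and $n^2/K\to\infty$. The count cannot increase on passing to a subset. Hence, with probability $1-o(1)$, all subsets of size at least $(\sqrt{1-\theta^2}+\varepsilon)n$ are rejected. ∎

### A2.6 Corollary 2

Choose $q\ge2$ with $\theta^q<\varepsilon/2$. There are $2^{q-1}$ vectors in $\{-1,1\}^q$ with an odd number of negative entries. Let a block consist of $2^{q-1}t$ groups of $q$ cells, which carry each of these vectors exactly $t$ times, in uniformly random order. The signs sum to zero and each has mean zero, so this is a design of order $q$.

The values of $\psi$ that determine $\rho_q$ involve at most $q$ groups and are at least $(1-\theta)^q$. As $t\to\infty$, they converge uniformly to their values under independent, uniformly chosen odd vectors. In that limit, any $q-1$ signs in a group are independent and fair.

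Let $|a|\le q-1$. If $a+e_c$ does not occupy all cells of a group, then $\psi(a)$ and $\psi(a+e_c)$ factor over cells into terms $\tfrac12[(1+\theta)^j+(1-\theta)^j]$, where $j$ is the cell count. These terms are nondecreasing in $j$, so the ratio in (2) is at least one. Otherwise $a+e_c$ has exactly one point in each cell of one group, and the ratio is $1-\theta^q$.

Thus $\rho_q\to\theta^q$, and we may fix $t$ with $\rho_q<\varepsilon$. Choose $(q-1)/q<\beta_1<\beta_2<q/(q+1)$ and apply Theorems 1 and 2. ∎
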